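# Sub-diffusion from the survival probability in a spin chain with Rosenzweig-Porter bonds

Claude

*Autonomous unpublished manuscript*

## Abstract

**We supply the generalized Rosenzweig-Porter ensemble with a real space by placing an independent $N\times N$ matrix of the ensemble on each bond of a spin-1/2 Heisenberg chain. The Hamiltonian is local and time independent. We determine its dynamics rigorously as $N\to\infty$, in the whole fractal phase $1<\gamma<2$, when the bonds start in basis states and the diagonal disorder has a density in the Sobolev space $H^1$. For a small power of $N$ relaxation times, and uniformly in the length of the chain, the spins follow an exclusion process with frozen random rates. The width of a melting domain wall is then fixed, up to absolute constants, by the survival probability $R$ of a single matrix. Transport is diffusive, with diffusion constant $1/\int R$, if $R$ is integrable, and sub-diffusive otherwise. Gaussian disorder gives logarithmic sub-diffusion, and power-law tails give every dynamical exponent $z>2$. After a diverging but subpolynomial number of relaxation times, the many-body wave packet has Shannon fractal dimension $2-\gamma$. In this time window the chain is a non-ergodic conductor whose fractal dimension and dynamical exponent can be chosen independently.**

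## 1 Introduction

Interacting disordered chains often conduct sub-diffusively on the delocalized side of the many-body localization transition [1,2]. One explanation invokes rare weak links in real space. Another invokes a non-ergodic extended (NEE) phase, or "bad metal", in which the wave function covers a fractal subset of the Hilbert space.

The standard solvable example of an NEE phase is the generalized Rosenzweig-Porter (GRP) ensemble [3,4]. It consists of the real symmetric matrices $V+W$ with

$$
V=\mathrm{diag}(\varepsilon_1,\dots,\varepsilon_N),\qquad W_{jk}=\sqrt{\Gamma/N}\,g_{jk}\quad(j\ne k),\qquad W_{jj}=0,\qquad \Gamma=\lambda^2N^{1-\gamma}. \tag{1}
$$

The $\varepsilon_j$ have density $\rho$, the $g_{jk}=g_{kj}$ are standard Gaussians, and all are independent. For $1<\gamma<2$ the eigenvectors have fractal dimension $2-\gamma$ [4–7].

De Tomasi, Amini, Bera, Khaymovich and Kravtsov [8] found that in this phase a basis state of energy $\varepsilon$ decays into a narrow mini-band at the rate $2\pi\rho(\varepsilon)\Gamma$. They ended by asking how fractality is related to sub-diffusion. They also observed that a GRP matrix has no real space in which many-body transport could take place, and left open the task of providing one. In this paper we provide one and answer the question in the resulting model.

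Consider spins 1/2 on a finite interval of $\mathbb Z$ with at least two sites. Let each bond $b=(b,b+1)$ carry a space $\mathbb C^N$ and an independent copy $(V_b,W_b)$ of Eq. (1). The Hamiltonian is

$$
H=\sum_b\big(V_b+W_bP_b\big),\qquad P_b=\tfrac12(1+\boldsymbol\sigma_b\cdot\boldsymbol\sigma_{b+1}). \tag{2}
$$

The operator $P_b$ exchanges two spins, so the total spin is conserved. Since $P_b$ has eigenvalues $\pm1$, each term is a GRP matrix in both the singlet and the triplet sector. We study

$$
\Psi(t)=e^{-itH}\big(\psi\otimes|1,1,\dots,1\rangle\big),\qquad \tau=\Gamma t,
$$

where $\psi$ is any deterministic unit vector of the spins. By relabeling, this covers every fixed basis state of the bonds.

Throughout, $\lambda>0$, $1<\gamma<2$ and $\rho\in H^1(\mathbb R)$ are fixed, and

$$
\kappa=\tfrac1{100}\min(\gamma-1,\,2-\gamma).
$$

In particular $\rho$ is continuous and $\rho_*=\sup\rho$ is finite.

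Three objects enter the results. The first is the generator of random exchanges,

$$
\mathcal LX=\sum_br_b\,(P_bXP_b-X),\qquad r_b=2\pi\rho(\varepsilon_{b,1}). \tag{3}
$$

On functions of the $\sigma^z_x$ it generates the symmetric exclusion process with rates $r_b$. The second is

$$
R(\tau)=\int\rho(\varepsilon)\,e^{-2\pi\rho(\varepsilon)\tau}d\varepsilon,\qquad \bar R(s)=\frac1s\int_0^sR(\tau)\,d\tau. \tag{4}
$$

This is the limiting mean survival probability of one GRP matrix, without the projection onto the band center used in [8] (see Sec. 6). The third is the length $\ell=\ell(\tau)$, defined as the unique solution of

$$
\ell\,\bar R(\tau/\ell)=1. \tag{5}
$$

Our results are the following.

- **Theorem 1 (spin dynamics).** *For every $A>0$ and all $N\ge N_0(A,\gamma,\lambda,\rho)$ the following holds. Let the chain have any length, let $0\le\tau\le N^\kappa$, and let $O$ be a Hermitian spin operator with $\|O\|\le1$, supported on an interval of at most $N^\kappa$ sites. Then, with probability at least $1-N^{-A}$,*
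$$
\big|\langle\Psi(t),O\Psi(t)\rangle-\langle\psi,(e^{\tau\mathcal L}O)\psi\rangle\big|\le N^{-\kappa}.
$$

- **Theorem 2 (transport).** *Let the chain contain $[-N,N]$, and let $\psi$ be the domain wall with spins up at $x\ge1$ and down at $x\le0$. Put $M(x,\tau)=\mathbb E\langle\Psi(t),\sigma_x^z\Psi(t)\rangle$. For large $N$, $1\le\tau\le N^\kappa$ and $1\le x\le N/2$,*
$$
1-24\,\frac{\ell(\tau)}x-2N^{-\kappa}\le M(x,\tau)\le12\sqrt{\frac x{\ell(\tau)}}+2N^{-\kappa}.
$$
*Suppose in addition that $\{\rho>0\}$ has finite Lebesgue measure $\Lambda$. If $N,\tau\to\infty$ in this range and $x/\sqrt\tau\to y$, then*
$$
M(x,\tau)\to\mathrm{erf}\frac y{2\sqrt{\mathcal D}},\qquad \frac1{\mathcal D}=\int_0^\infty R(\tau)\,d\tau=\frac\Lambda{2\pi}.
$$

- **Theorem 3 (fractality).** *Let $S(t)$ be the Shannon entropy of the squared components of $\Psi(t)$ in the product basis of spins and bond levels, and let $\mathcal N$ be the dimension of the Hilbert space. If $N\to\infty$ with $\max(1,\tau)=N^{o(1)}$, then, uniformly in the length of the chain and in $\psi$,*
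$$
\frac{\mathbb E\,S(t)}{\ln\mathcal N}=(2-\gamma)\big(1-R(\tau)\big)+o(1).
$$

Theorem 2 says that the wall has width of order $\ell(\tau)$. Solving Eq. (5) gives the following laws (Sec. 8).

| Diagonal disorder | Width of the wall |
|---|---|
| $\Lambda<\infty$ | $\ell^2\sim2\pi\tau/\Lambda$ |
| any $\rho$ with $\Lambda=\infty$ | $\ell^2=o(\tau)$ |
| standard Gaussian | $\ell^2\sim\pi\tau/\sqrt{\ln\tau}$ |
| tails $\rho(\varepsilon)\asymp\lvert\varepsilon\rvert^{-1-\mu}$ | $\ell\asymp\tau^{1/z}$ with $z=2+1/\mu$ |

For $1\ll\tau=N^{o(1)}$ the state therefore has fractal dimension $D=2-\gamma$, and every pair $(D,z)\in(0,1)\times[2,\infty)$ occurs.

The rigorous results known to us on sub-diffusion in interacting Hamiltonian chains are upper bounds on transport [9,10]. They hold at fixed local dimension. Ours require large $N$, but give matching upper and lower bounds.

Weak-coupling limits at fixed $\tau$ are classical for a small system coupled to a reservoir [11] or to a random matrix [12]. Diffusion in chains with large random local terms has been derived at the physical level of rigor [13,14]. The proofs of quantum diffusion beyond the kinetic time that we know concern a single particle [15–17]. Theorem 1 reaches a power of $N$ kinetic times for a typical realization of a closed many-body chain of any length.

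Several ingredients are borrowed. That an initial state can act as quenched disorder is familiar from disorder-free localization [18]. Sub-diffusion of classical walks with random rates goes back to [19,20]. The tree of Sec. 2 is Voiculescu's free Fock space [21], and our use of it is close to the path-recording method of Ma and Huang [22]. Section 4 uses an operator-valued form of the cavity equations [23]. The main new step is to control these equations in operator norm when the environment of a bond is arbitrary.

Below we fix $0\le\tau\le N^\kappa$ and write

$$
\tau_*=\max(1,\tau),\qquad T=\tau_*/\Gamma,\qquad\eta=1/T,\qquad\delta=N^{-20\kappa}.
$$

We always take $N$ large. Constants $C$ depend only on $\gamma,\lambda,\rho$.

## 2 The wave function as a sum over paths

Fix a set $B$ of bonds. Condition on all diagonal energies and on all $W_c$ with $c\notin B$, and let $\mathbb E_B$ be the remaining Gaussian average.

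Let $\mathcal T$ be the tree of finite words $\alpha=(j_1,\dots,j_m)$ in the letters $1,\dots,N$. Its root is the empty word. Put $j_0=1$ and $|\alpha|=m$, and define operators on $\ell^2(\mathcal T)$ by

$$
(a\varphi)_\alpha=\frac1{\sqrt N}\sum_j\varphi_{\alpha j},\qquad(\hat V\varphi)_\alpha=\varepsilon_{j_m}\varphi_\alpha,\qquad(\hat n\varphi)_\alpha=|\alpha|\varphi_\alpha .
$$

Note that $\|a\|=1$. For each $b\in B$ make the replacements

$$
\mathbb C^N\to\ell^2(\mathcal T),\qquad V_b\to\hat V_b,\qquad W_b\to\hat W_b=\sqrt\Gamma\,(a_b+a_b^\dagger).
$$

They turn $H$ into a bounded operator $\hat H$. Let $\Phi(t)=e^{-it\hat H}\Phi(0)$, where $\Phi(0)$ is the initial state with every tree at its root. We write $\langle X\rangle_t=\langle\Phi(t),X\Phi(t)\rangle$.

Let $Q$, with $\|Q\|\le1$, be a spin operator, a function of $V_b$, or the projector onto level 1 of bond $b$, where $b\in B$. Let $\hat Q$ be, respectively, the same spin operator, the same function of $\hat V_b$, or the projector $\Pi_b$ onto the root.

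**Lemma 1.** *For all $t\ge0$,*

$$
\big|\mathbb E_B\langle\Psi(t),Q\Psi(t)\rangle-\langle\hat Q\rangle_t\big|\le12\sqrt{\Gamma/N}\,\sum_{b\in B}\int_0^t\langle\hat n_b\rangle_s^{1/2}ds .
$$

*Proof.* Consider one bond. Call $\alpha$ self-avoiding if $j_0,\dots,j_m$ are distinct, and in that case put $g_\alpha=g_{j_0j_1}\cdots g_{j_{m-1}j_m}$. Define a map $J$ from $\ell^2(\mathcal T)$ to the square-integrable random vectors in $\mathbb C^N$ by

$$
J|\alpha\rangle=g_\alpha|j_m\rangle\ \text{ for self-avoiding }\alpha,\qquad J|\alpha\rangle=0\ \text{ otherwise.}
$$

Distinct self-avoiding paths from 1 have distinct edge sets, so $J$ is a partial isometry. Clearly $VJ=J\hat V$.

Let $\alpha^-$ be $\alpha$ without its last letter. For self-avoiding $\alpha$ with $m\ge1$,

$$
\sqrt{N/\Gamma}\,(WJ-J\hat W)|\alpha\rangle=(g_{j_{m-1}j_m}^2-1)\,g_{\alpha^-}|j_{m-1}\rangle+\sum_{i=0}^{m-2}g_{j_mj_i}\,g_\alpha|j_i\rangle ,
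$$

and for $m=0$ the left side vanishes. The $m$ terms on the right are Hermite monomials, so any two such terms are equal or orthogonal. The first term has squared norm 2 and determines $\alpha$. Each of the others has norm 1 and arises from exactly two words, which traverse its cycle in opposite directions. Thus the self-avoiding components of a vector $\varphi$ contribute a vector of squared norm at most $2\sum_\alpha|\alpha||\varphi_\alpha|^2$.

If $\alpha$ is not self-avoiding, the same expression equals $-J|\alpha^-\rangle$. A self-avoiding word of length $m-1$ has $m$ such extensions. By Cauchy-Schwarz, these components contribute a vector of squared norm at most $\sum_\alpha|\alpha||\varphi_\alpha|^2$. Hence

$$
\|(WJ-J\hat W)\varphi\|\le3\sqrt{\Gamma/N}\,\|\hat n^{1/2}\varphi\| .
$$

The same bound holds when the components $\varphi_\alpha$ lie in a Hilbert space.

Now let $J=\bigotimes_{b\in B}J_b$. Since $J\Phi(0)=\Psi(0)$, Duhamel's formula gives

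$$
\zeta:=\big(\mathbb E_B\|\Psi(t)-J\Phi(t)\|^2\big)^{1/2}\le3\sqrt{\Gamma/N}\sum_{b\in B}\int_0^t\langle\hat n_b\rangle^{1/2}_sds .
$$

We have $QJ=J\hat Q$, and $\hat Q$ commutes with the projector $J^\dagger J$. The difference in the lemma is therefore at most $2\zeta+\|(1-J^\dagger J)\Phi\|^2$. The last term equals $1-\|J\Phi\|^2\le2\zeta$. ∎

## 3 Fluctuations of the density of levels

For one bond and a deterministic continuous real function $f$ with $|f|\le1$, put

$$
m^N_f(w)=\frac1N\sum_j\frac{f(\varepsilon_j)}{\varepsilon_j-w},\qquad m_f(w)=\int\frac{\rho(\varepsilon)f(\varepsilon)}{\varepsilon-w}d\varepsilon=i\int_0^\infty k_f(u)e^{iuw}du,
$$

where $\mathrm{Im}\,w>0$ and $k_f(u)=\int\rho f\,e^{-iu\varepsilon}d\varepsilon$. We only use functions with $\rho f\in H^1$. For these, Cauchy-Schwarz gives

$$
\|f\|_*:=\int_0^\infty u^{1/4}|k_f(u)|\,du\le C\|\rho f\|_{H^1}. \tag{6}
$$

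So $m_f$ is bounded and extends continuously to the real axis, where $\mathrm{Im}\,m_f=\pi\rho f$. Define

$$
\Delta_f=\sup_{E\in\mathbb R}\big|m_f^N(E+i\eta)-m_f(E+i\eta)\big|.
$$

The subscript $1$ will denote the constant function $f=1$.

**Lemma 2.** *For $p\ge2$, uniformly in $f$,*

$$
(\mathbb E\Delta_f^p)^{1/p}\le C_p\,\eta^{-1/p}(N\eta)^{-1/2}.
$$

*In particular $(\mathbb E\Delta_f^p)^{1/p}\le\delta^2$ for every fixed $p$ and large $N$.*

*Proof.* Let $F=m^N_f-m_f$ and $v_p(w)=\int\rho(\varepsilon)|\varepsilon-w|^{-p}d\varepsilon$. Rosenthal's inequality for sums of independent centered variables [24] gives

$$
\mathbb E|F(w)|^p\le C_p\big[(v_2(w)/N)^{p/2}+N^{1-p}v_p(w)\big].
$$

For $\eta/2\le y\le3\eta/2$ we have $v_2(E+iy)\le C/\eta$ and $\int v_p(E+iy)\,dE\le C_p\eta^{1-p}$. Since $N\eta\ge1$, it follows that

$$
\int\mathbb E|F(E+iy)|^pdE\le C_p(N\eta)^{-p/2}.
$$

The function $|F|^p$ is subharmonic. Averaging it over discs of radius $\eta/2$ gives

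$$
\Delta_f^p\le C\eta^{-2}\int_{\eta/2}^{3\eta/2}\!\int|F(E+iy)|^p\,dE\,dy,
$$

which proves the first claim. The second follows by taking $p$ large, because $N\eta\ge\lambda^2N^{99\kappa}$. ∎

## 4 Outgoing waves on the tree

We now single out one tree and regard everything else as an environment with Hilbert space $\mathfrak E$. It will be useful to let the environment depend on time.

Let $H_e(t)$ and $K(t)$ be bounded self-adjoint operators on $\mathfrak E$, piecewise constant with finitely many jumps, with $\|K(t)\|\le1$. Let the unit vector $\varphi(t)\in\ell^2(\mathcal T)\otimes\mathfrak E$ be supported on the root at $t=0$ and solve

$$
i\dot\varphi=\big(\hat V+\sqrt\Gamma(a+a^\dagger)K+H_e\big)\varphi,\qquad t\ge0. \tag{7}
$$

Extend $\varphi$ by zero to $t<0$.

Following Howland [25], we treat time as a coordinate and work in $\mathfrak F=L^2(\mathbb R,e^{-2\eta t}dt;\mathfrak E)$. On this space $i\partial_t-i\eta$ is self-adjoint. In $\ell^2(\mathcal T)\otimes\mathfrak F$ we have $\|\varphi\|^2=T/2$. Put $Z_0=i\partial_t-H_e$.

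We use von Neumann's inequality in the following form. Suppose that $e^{iuZ}$, $u\ge0$, is a strongly continuous semigroup with $\|e^{iuZ}\|\le e^{-\eta u}$. Let $F(w)=i\int_0^\infty k(u)e^{iuw}du$ with $k$ bounded, and define $F(Z)$ by the same integral. Then

$$
\|F(Z)\|\le\sup_E|F(E+i\eta)|. \tag{8}
$$

This holds because a contraction semigroup is the compression of a unitary group [26]. Both $m_f$ and $m_f^N$ have the required form.

**Lemma 3.** *Suppose that $\Delta_1\le1$. There is an operator $Z$ on $\mathfrak F$, with $\|e^{iuZ}\|\le e^{-\eta u}$ and $\|Z-Z_0\|\le C\Gamma$, such that for every $f$*

$$
a f(\hat V)\varphi=-\sqrt\Gamma\,m_f^N(Z)K\varphi . \tag{9}
$$

*Moreover,*

$$
\int_0^T\|a\varphi(t)\|^2dt\le C\tau_* . \tag{10}
$$

*Proof.* Let $\hat H_j$ be the operator in Eq. (7) with the energy of the root changed to $\varepsilon_j$, acting on $\ell^2(\mathcal T)\otimes\mathfrak F$. Let $G_j$ be the root-root block of $(\hat H_j-i\partial_t)^{-1}$. It is a bounded operator on $\mathfrak F$ with $\mathrm{Im}\,G_j\ge0$.

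Restrict $\varphi$ to the subtree rooted at $\alpha j$. The restriction vanishes at $t=0$, so it lies in the domain of $\partial_t$. By Eq. (7), the operator $\hat H_j-i\partial_t$ maps it to the vector $-\sqrt{\Gamma/N}K\varphi_\alpha$ placed at the root of the subtree. Thus

$$
\varphi_{\alpha j}=-\sqrt{\Gamma/N}\,G_jK\varphi_\alpha .
$$

The Schur complement formula at the root gives

$$
G_j=(\varepsilon_j-Z)^{-1},\qquad Z=Z_0+\Gamma KGK,\qquad G=\frac1N\sum_kG_k .
$$

These identities imply Eq. (9). Since $\mathrm{Im}\,KGK\ge0$, we have $\|e^{iuZ}\|\le e^{-\eta u}$.

Finally, $G=m_1^N(Z)$, so Eq. (8) gives $\|G\|\le\sup|m_1|+\Delta_1\le C$. This bounds $Z-Z_0$. Together with Eq. (9) for $f=1$, it bounds the integral in Eq. (10) by $C\Gamma T=C\tau_*$. ∎

For the rest of this section assume that $\Delta_1\le1$ on every bond of $B$. From $[a,\hat n]=a$ we get $|\frac d{dt}\langle\hat n_b\rangle_t|\le2\sqrt\Gamma\|a_b\Phi(t)\|$. Equation (10) then gives $\langle\hat n_b\rangle_t\le C\tau_*$ for $t\le T$, and Lemma 1 becomes

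$$
\big|\mathbb E_B\langle\Psi(t),Q\Psi(t)\rangle-\langle\hat Q\rangle_t\big|\le C|B|\,\tau_*^{3/2}(N\Gamma)^{-1/2},\qquad t\le T. \tag{11}
$$

Call $b\in B$ *inner* if every bond of the chain adjacent to $b$ also lies in $B$. Fix an inner bond and omit its index. The next lemma eliminates the memory in Eq. (9).

**Lemma 4.** *Define $e_f(t)$ by*

$$
af(\hat V)\Phi(t)=-\sqrt\Gamma\,\big[m_f(\hat V)P\Phi(t)+e_f(t)\big].
$$

*Then*

$$
\frac1T\int_0^T\|e_f(t)\|\,dt\le C\vartheta_f,\qquad\vartheta_f:=\Delta_f+(\Gamma\tau_*)^{1/4}\|f\|_* .
$$

*Proof.* Apply Lemma 3 with $K=P$ and $H_e=\hat H-\hat V-\hat WP$. By Eq. (8), $\|m_f^N(Z)-m_f(Z)\|\le\Delta_f$. Also

$$
\|e^{iuZ}-e^{iuZ_0}\|\le\min(2,C\Gamma u)\le C(\Gamma u)^{1/4}.
$$

Hence $\|m_f^N(Z)-m_f(Z_0)\|\le C\vartheta_f$. By Cauchy-Schwarz in time, replacing $m_f^N(Z)$ by $m_f(Z_0)$ in Eq. (9) produces an error of the stated size. Explicitly,

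$$
\big(m_f(Z_0)P\Phi\big)(t)=i\int_0^tk_f(u)\,e^{-iuH_e}P\Phi(t-u)\,du. \tag{12}
$$

Fix $0\le u\le t\le T$. Let $\varphi$ agree with $\Phi$ up to time $t-u$ and evolve afterwards with

$$
\hat H'=P(\hat V+H_e)P .
$$

The operator $\hat H'$ differs from $\hat H$ only in the spin factors multiplying $\hat W_c$ for $c=b-1,b,b+1$. These factors are self-adjoint and have norm at most 1. So Eq. (10) applies to both $\Phi$ and $\varphi$, for each of these trees. For $t-u<s<t$,

$$
\Big|\frac d{ds}\langle\Phi,\varphi\rangle\Big|=|\langle\Phi,(\hat H-\hat H')\varphi\rangle|\le2\sqrt\Gamma\sum_c\big(\|a_c\Phi\|+\|a_c\varphi\|\big).
$$

Integrating and using Eq. (10) gives $\|\Phi(t)-\varphi(t)\|^2\le C(\Gamma u\tau_*)^{1/2}$. Since $\hat V$ commutes with $H_e$ and $P$, this says that

$$
\big\|e^{iu\hat V}P\Phi(t)-e^{-iuH_e}P\Phi(t-u)\big\|\le C(\Gamma\tau_*u)^{1/4}.
$$

Substitute this in Eq. (12) and extend the integral to infinity. The result is $m_f(\hat V)P\Phi(t)$. The substitution costs $C(\Gamma\tau_*)^{1/4}\|f\|_*$. The extension costs $t^{-1/4}\|f\|_*$, whose mean over $[0,T]$ is at most $C\Gamma^{1/4}\|f\|_*$. ∎

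**Lemma 5.** *Let $X(t)=\sum_nf_n(\hat V)X_n(t)$, where the $X_n(t)$ are self-adjoint operators on the environment of the inner bond. Suppose that $\|X(t)\|\le1$ and $\|X_n(t)\|\le x_n$, with $\sum x_n<\infty$. Then*

$$
\int_0^T\Big|\big\langle i[\hat WP,X]\big\rangle_t-\Gamma\big\langle2\pi\rho(\hat V)(PXP-X)\big\rangle_t\Big|\,dt\le C\tau_*\Big(\vartheta_1+\sum_nx_n\vartheta_{f_n}\Big).
$$

*Proof.* We have

$$
\langle i[\hat WP,X]\rangle=-2\sqrt\Gamma\;\mathrm{Im}\,\Big[\sum_n\langle PX_n\,af_n(\hat V)\rangle-\langle XP\,a\rangle\Big]. \tag{13}
$$

Insert Lemma 4 and use $P^2=1$. The terms with $e_f$ give the stated error, since $\Gamma T=\tau_*$. What remains is

$$
2\Gamma\;\mathrm{Im}\,\Big[\sum_n\langle PX_nP\,m_{f_n}(\hat V)\rangle-\langle X\,m_1(\hat V)\rangle\Big].
$$

The operators $PX_nP$ and $X$ are self-adjoint and commute with $\hat V$. The claim follows from $\mathrm{Im}\,m_f=\pi\rho f$. ∎

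## 5 Spin dynamics at $\tau\le N^\kappa$

We prove Theorem 1.

**Restriction to a window.** Let $B_0$ consist of the bonds inside the interval supporting $O$ and the next $n_0=\lceil N^{2\kappa}\rceil$ bonds on each side, as far as they exist. Let $B$ be $B_0$ together with its adjacent bonds. Then $|B|\le CN^{2\kappa}$, and all bonds of $B_0$ are inner. Let $\mathcal L_0$ be Eq. (3) restricted to $B_0$.

The operator $e^{s\mathcal L_0}O$ is the average of $O$ over exchanges performed at independent Poisson times. For its support to touch a bond outside $B_0$, some $n_0$ consecutive bonds must ring in order. For $s\le\tau_*$ and any rates in $[0,2\pi\rho_*]$, this has probability at most $2(2\pi\rho_*\tau_*)^{n_0}/n_0!\le e^{-N^\kappa}$. Hence

$$
\|e^{s\mathcal L}O-e^{s\mathcal L_0}O\|\le2e^{-N^\kappa},\qquad\|[P_c,e^{s\mathcal L_0}O]\|\le2e^{-N^\kappa}\quad(c\in B\setminus B_0). \tag{14}
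$$

**The test operator.** For $0\le t'\le t$, let $X(t')$ be $e^{(\tau-\Gamma t')\mathcal L_0}O$ with each rate $r_b$ replaced by the operator $2\pi\rho(\hat V_b)$. These operators commute with each other and with the spins. So $X$ is self-adjoint and $\|X\|\le1$.

Fix $b\in B_0$. The semigroup is a contraction for all non-negative rates, so Duhamel's formula gives $\|\partial_{r_b}^kX\|\le(2\tau_*)^k$. Put $r_b=\pi\rho_*(1+\cos\theta)$ and expand $X$ in a cosine series in $\theta$. Four integrations by parts give

$$
X=\sum_{n\ge0}f_n(\hat V_b)X_n,\qquad f_n=T_n(2\rho/\rho_*-1),\qquad\|X_n\|\le C\tau_*^4(1+n)^{-4},
$$

where $T_n$ is the Chebyshev polynomial. On $[-1,1]$ we have $|T_n|\le1$ and $|T_n'|\le n^2$. Equation (6) therefore gives $\|f_n\|_*\le C(1+n)^2$.

By Lemma 2 and the inequalities of Minkowski and Markov, with probability at least $1-N^{-A}/2$,

$$
\sum_n(1+n)^{-4}\Delta_{f_n}\le\delta\quad\text{on every bond of }B .
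$$

We work on this event. It includes the condition $\Delta_1\le1$, since $f_0=1$. Because $(\Gamma\tau_*)^{1/4}\le\delta$, the error in Lemma 5 is at most $C\tau_*^5\delta$ for each $b\in B_0$.

**The conditional mean.** The operator $X$ commutes with every $\hat V_b$ and with all terms of $\hat H$ on bonds outside $B$. Thus

$$
\frac d{dt'}\langle X\rangle=\sum_{b\in B_0}\Big[\langle i[\hat W_bP_b,X]\rangle-\Gamma\langle2\pi\rho(\hat V_b)(P_bXP_b-X)\rangle\Big]+\sum_{c\in B\setminus B_0}\langle i\hat W_c[P_c,X]\rangle .
$$

At the endpoints, $X(t)=O$ and $\langle X(0)\rangle_0=\langle\psi,(e^{\tau\mathcal L_0}O)\psi\rangle$. Integrate, and use Lemma 5 and Eqs. (11) and (14). We obtain

$$
\big|\mathbb E_B\langle\Psi(t),O\Psi(t)\rangle-\langle\psi,(e^{\tau\mathcal L}O)\psi\rangle\big|\le C|B|\Big(\tau_*^5\delta+\frac{\tau_*^{3/2}}{\sqrt{N\Gamma}}\Big)+CTe^{-N^\kappa}\le CN^{-13\kappa}.
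$$

**A typical realization.** By Duhamel's formula, $\langle\Psi(t),O\Psi(t)\rangle$ is a Lipschitz function of the standard Gaussians on the bonds of $B$. Its Euclidean Lipschitz constant is at most

$$
2T\sqrt{2\Gamma|B|/N}\le CN^{-48\kappa}.
$$

By Gaussian concentration, it deviates from its $\mathbb E_B$-mean by more than $N^{-\kappa}/2$ with probability at most $e^{-N^\kappa}$. None of these estimates depends on the chain outside $B$. This proves Theorem 1. ∎

## 6 Mini-bands of the bonds

Fix a bond $b$, and let $p_j$ be the probability of finding it in level $j$ in the state $\Psi(t)$.

**Proposition 6.** *Uniformly in the chain, in $b$ and in $\psi$:*

*(a) For $\tau\le N^\kappa$ we have $\mathbb E\,p_1=R(\tau)+o(1)$.*

*(b) Let $\tau_*=N^{o(1)}$, fix $0<\beta<\kappa$, and put $\omega=N^\beta\Gamma$. Then*

$$
p_{\rm out}:=\sum_{j:\,|\varepsilon_j-\varepsilon_1|>2\omega}p_j\qquad\text{satisfies}\qquad\mathbb E\,p_{\rm out}=o(1).
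$$

*Proof.* Let $B$ consist of $b$ and its neighbors. By Lemma 2, $\Delta_1\le1$ on $B$ with probability $1-o(1)$. By Eq. (11), it suffices to prove both statements for $\Phi$ on this event.

(a) Since $a\Pi=0$, the computation of Eq. (13) gives $\frac d{dt}\langle\Pi\rangle=2\sqrt\Gamma\,\mathrm{Im}\langle\Pi Pa\rangle$. By Lemma 4,

$$
\Big|\frac d{dt}\langle\Pi\rangle+\Gamma r_b\langle\Pi\rangle\Big|\le2\Gamma\|e_1(t)\| .
$$

Hence $\langle\Pi\rangle_t=e^{-r_b\tau}+O(\tau_*\vartheta_1)$. Averaging over the energies proves (a).

(b) For $0\le\xi\le1/\omega$, apply Lemma 5 to

$$
X=\cos\xi(\hat V-\varepsilon_1)=\cos(\xi\varepsilon_1)\cos(\xi\hat V)+\sin(\xi\varepsilon_1)\sin(\xi\hat V).
$$

This operator commutes with every term of $\hat H$ except $\hat WP$, and $PXP=X$. For $f(\varepsilon)=\cos\xi\varepsilon$ or $\sin\xi\varepsilon$, the function $k_f$ is a combination of translates of $k_1$ by $\pm\xi$. So $\|f\|_*\le C(1+\xi)^{1/4}$. Lemmas 5 and 2 bound the mean of $1-\langle X\rangle_t$ on our event by

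$$
C\tau_*\big[\delta+(\tau_*N^{-\beta})^{1/4}\big]=o(1),
$$

uniformly in $\xi$. For $|x|>2\omega$, the average of $1-\cos\xi x$ over $0\le\xi\le1/\omega$ is at least $1/2$. This proves (b). ∎

If $\psi$ is fully polarized, then $P_b=1$ and each bond evolves with its own matrix $V_b+W_b$. Part (a) thus confirms that $R$ is the limiting mean survival probability of the GRP ensemble.

## 7 Fractal dimension of the wave packet

We prove Theorem 3. Fix $\beta$ and $\omega$ as in Proposition 6. The spins contribute $O(1)$ per bond to both $S$ and $\ln\mathcal N$.

**Upper bound.** By subadditivity it suffices to bound the entropy of the level of each bond. By Markov's inequality, with probability $1-o(1)$ at most $N^{2-\gamma+2\beta}$ levels lie within $2\omega$ of $\varepsilon_1$. Divide the levels into the initial one, the others in this window, and the rest. On this event the entropy of the bond is at most

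$$
\ln3+(1-p_1)(2-\gamma+2\beta)\ln N+p_{\rm out}\ln N,
$$

and it never exceeds $\ln N$. By Proposition 6 its mean is at most $[(2-\gamma+2\beta)(1-R(\tau))+o(1)]\ln N$.

**Lower bound.** Let $S_b$ be the conditional entropy of the level of bond $b$, given the spins and the levels of all other bonds. Conditioning reduces entropy, so the chain rule gives $S\ge\sum_bS_b$.

We modify bond $b$ so that it acquires an exact symmetry. Round the energies $\varepsilon_j$, $j\ge2$, down to multiples of $N^{-\beta}\Gamma$. Add independent centered Gaussians of variance $2\Gamma/N$ to the diagonal of $W_b$, which makes its law orthogonally invariant. The modified state $\Psi'$ satisfies

$$
\mathbb E\|\Psi'(t)-\Psi(t)\|\le\tau N^{-\beta}+C\tau\sqrt{\ln N/(N\Gamma)}=o(1).
$$

The Alicki-Fannes inequality [27] states that the conditional entropy of an $N$-valued variable changes by at most $4d\ln N+2\ln2$ when the joint distribution changes by $d$ in $\ell^1$. Hence $\mathbb E|S_b-S_b'|=o(\ln N)$.

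Group the levels $j\ge2$ into cells of equal rounded energy. Orthogonal rotations inside the cells commute with the rounded $V_b$ and fix the initial state. So, given the energies, the law of $\Psi'$ is unchanged by an independent Haar rotation in each cell.

For a unit vector $v\in\mathbb C^n$ and a Haar orthogonal matrix $U$, we have $\mathbb E\sum_j|(Uv)_j|^4\le3/n$. By Jensen's inequality, the mean entropy of the distribution $|(Uv)_j|^2$ is at least $\ln(n/3)$. Apply this in each cell $\mathcal C$, for each value of the spins and the other bonds. The total weights of these pieces are not changed by the rotations. Therefore

$$
\mathbb E\,S_b'\ge\mathbb E\sum_{\mathcal C}p'(\mathcal C)\,\max\big(0,\ln(|\mathcal C|/3)\big),
$$

where $p'(\mathcal C)$ is the weight of the cell in $\Psi'$.

The density $\rho$ is continuous, $\rho(\varepsilon_1)>0$ almost surely, and $\omega\to0$. So with probability $1-o(1)$ we have $\rho\ge N^{-\beta}$ within distance $3\omega$ of $\varepsilon_1$. Only $O(N^{2\beta})$ rounding intervals meet $[\varepsilon_1-2\omega,\varepsilon_1+2\omega]$. By Chernoff's bound, with probability $1-o(1)$ all of them contain at least $N^{2-\gamma-3\beta}$ levels. By Proposition 6 these cells carry mean weight $1-R(\tau)+o(1)$. Thus

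$$
\mathbb E\,S_b\ge\big[(2-\gamma-3\beta)(1-R(\tau))-o(1)\big]\ln N .
$$

Sum the upper and lower bounds over $b$, let $N\to\infty$, and then let $\beta\to0$. This proves Theorem 3. ∎

## 8 Width of the domain wall in terms of $R$

We prove Theorem 2. Let $p_\tau(x,y)$ be the transition kernel of the walk on $\mathbb Z$ that crosses bond $b$ at rate $r_b$. Let $Y$ be its displacement at time $\tau$, with the rates averaged over. The law of $Y$ is symmetric.

On the infinite chain $e^{\tau\mathcal L}\sigma^z_x=\sum_yp_\tau(x,y)\sigma^z_y$. The ends of our chain change this by at most $2e^{-N^\kappa}$, as in Eq. (14). Theorem 1 and the symmetry of $Y$ give

$$
\big|M(x,\tau)-\mathbb P(|Y|<x)\big|\le2N^{-\kappa}. \tag{15}
$$

We estimate $Y$ with the Dirichlet form $\mathcal E(F)=\sum_br_b(F(b+1)-F(b))^2$, by standard resistance methods (compare [28]).

Since $r_b>0$ almost surely,

$$
\bar R(s)=\mathbb E\,\frac{1-e^{-r_bs}}{r_bs}
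$$

decreases continuously from 1 to 0. So $s/\bar R(s)=\tau$ has a unique solution $s$, and $\ell=\tau/s\ge1$ is the unique solution of Eq. (5). Put $u_b=\min(1,1/(r_bs))$. The function $(1-e^{-y})/y$ lies between $\frac12\min(1,1/y)$ and $\min(1,1/y)$, and hence

$$
1/\ell\le\mathbb E\,u_b\le2/\ell. \tag{16}
$$

**The wall is not wider than order $\ell$.** Define $\phi$ by $\phi(0)=0$ and $\phi(b+1)-\phi(b)=u_b$. For finitely supported $F$, the spectral theorem gives

$$
\sum_{x,y}p_\tau(x,y)\big(F(y)-F(x)\big)^2\le2\tau\,\mathcal E(F).
$$

The rates are bounded, so slowly varying cutoffs and Fatou's lemma extend this to functions that are constant near each end of $\mathbb Z$. Apply it to $\phi$ frozen outside $[-n,n]$. Take expectations, divide by $2n$, and let $n\to\infty$. Stationarity and $r_bu_b\le1/s$ give

$$
\mathbb E\,\phi(Y)^2\le2\tau\,\mathbb E[r_bu_b^2]\le2\ell\,\mathbb E\,u_b\le4 .
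$$

Each of $\phi(x)$ and $-\phi(-x)$ has mean at least $x/\ell$ and variance at most its mean. So each is below $x/(2\ell)$ with probability at most $4\ell/x$. Since $\phi$ is increasing, for $x\ge\ell$ we get

$$
\mathbb P(|Y|\ge x)\le8\ell/x+16\ell^2/x^2\le24\,\ell/x .
$$

For $x<\ell$ the final bound is trivial.

**The wall is not narrower than order $\ell$.** We may assume $x\le\ell$. Put

$$
n=\lceil\sqrt{x\ell}\,\rceil\ge x,\qquad F=p_\tau(0,\cdot),\qquad F_*=\max_{|y|\le n}F(y),\qquad\Omega=\sum_{-n\le b<n}1/r_b .
$$

The spectral theorem gives $\mathcal E(F)\le F(0)/\tau\le F_*/\tau$. Also $F\le1/(2n)$ at some point of $[-n,n]$. Cauchy-Schwarz along this interval gives

$$
F_*\le\frac1{2n}+\sqrt{\Omega F_*/\tau},\qquad\text{and so}\qquad F_*\le\frac1n+\frac\Omega\tau .
$$

If $\Omega\ge s$, then $\sum_{-n\le b<n}u_b\ge1$. By Eq. (16) this has probability at most $4n/\ell$. Therefore

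$$
\mathbb P(|Y|<x)\le\frac{4n}\ell+2x\Big(\frac1n+\frac1\ell\Big)\le12\sqrt{x/\ell}.
$$

With Eq. (15), these two estimates prove the inequalities of Theorem 2.

**The diffusive case.** From Eq. (4),

$$
\mathbb E\,r_b^{-1}=\int_0^\infty R(\tau)\,d\tau=\frac\Lambda{2\pi}.
$$

For independent, identically distributed, bounded rates with $\mathbb E\,r_b^{-1}<\infty$, the variable $Y/\sqrt\tau$ converges in law to a centered Gaussian of variance $2/\mathbb E\,r_b^{-1}$ [20]. Equation (15) now gives the error-function profile. This proves Theorem 2. ∎

To obtain the table of Sec. 1, rewrite Eq. (5) as

$$
\ell^2=\frac\tau{I(s)},\qquad s^2=\tau I(s),\qquad I(s)=\int_0^sR=\frac1{2\pi}\int\big(1-e^{-2\pi\rho(\varepsilon)s}\big)d\varepsilon .
$$

As $s\to\infty$, $I(s)$ increases to $\Lambda/2\pi$, which gives the first two rows. For the standard Gaussian, $I(s)\sim\sqrt{2\ln s}/\pi$ and $\ln s\sim\frac12\ln\tau$. For tails $|\varepsilon|^{-1-\mu}$, $I(s)\asymp s^{1/(1+\mu)}$, so $\ell\asymp\tau^{\mu/(1+2\mu)}$.

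## 9 Conclusions and Discussion

The chain (2) gives the GRP ensemble the real space asked for in [8]. For large $N$, and in the time windows stated in the theorems, it conducts spin while its wave function occupies a fractal part of the Hilbert space.

The fractal dimension does not determine the type of transport: $D$ depends only on $\gamma$, and the growth of $\ell(\tau)$ only on $\rho$. The quantity that does determine it is the survival probability, through Eq. (5). Sub-diffusion comes from the long-time tail of $R$, which is produced by initial energies at which the density of levels is small. A projection onto the band center discards this tail.

The two explanations of sub-diffusion recalled in Sec. 1 work together here. No weak links are put into the Hamiltonian, since all bonds have the same coupling constant and the same distribution. But a bond that stays near its initial energy keeps its initial golden-rule rate. Non-ergodicity thus turns the initial state into a frozen pattern of fast and slow links.

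Our results concern wave packets at large $N$. They say nothing about many-body eigenstates, or about $t\to\infty$ at fixed $N$. The assumption $\rho\in H^1$ excludes the sharp box distribution, and the exponent $\kappa$ is not optimized. Heuristically, each exchange shifts the energy of a bond by a Lorentzian amount of width of order $\Gamma$. We therefore expect the rates to be renewed when $\tau$ is of order $N^{\gamma-1}$, and the bad metal to be transient at fixed $N$. We have not proved this crossover.
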